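\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sys}{\mathcal S}
\newcommand{\hs}{\widehat{\mathcal S}}
\newcommand{\T}{\mathcal T}
\newcommand{\rest}{{\upharpoonright}}

\title{When Induction Is Not Enough:\\ Axiomatising the Polytopological $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single topology, the $\mu$-calculus of the Cantor derivative is axiomatised by weak transitivity together with Kozen's fixed point axiom and induction rule.
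We show that with two or more topologies this system is incomplete, so that completeness of Kozen's system is not preserved by fusions.
We also show that one further finitary rule, which uses fresh variables to compare the stages of fixed points, restores completeness.
It does so for every fusion of finitely many logics for which Kozen's system is sound and complete over classes of spaces closed under sums and open subspaces.
In particular, the polytopological $\mu$-calculus is completely axiomatised and decidable, although it lacks the finite model property.
\end{abstract}

\section{Introduction}

Common knowledge is a fixed point, and one reasons about fixed points by induction.
Over arbitrary Kripke frames nothing else is needed: Walukiewicz~\cite{Wal} proved that the modal $\mu$-calculus is axiomatised by Kozen's fixed point axiom and induction rule~\cite{Kozen}.
Here we ask what happens when each agent is given a topology.

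McKinsey and Tarski~\cite{MT} proposed two topological readings of $\Diamond$.
Closure leads to $\sf S4$, while the more expressive Cantor derivative leads, by a theorem of Esakia~\cite{Esakia}, to the logic $\sf wK4$ of the axiom $\Diamond\Diamond p\to p\vee\Diamond p$.
Baltag, Bezhanishvili and Fern\'andez-Duque~\cite{BBF} showed that Kozen's system over $\sf wK4$ is complete for the $\mu$-calculus of one topology.
Their proof produces finite models.

Knowledge in a group calls for several topologies on the same set~\cite{vBS}.
Di\'eguez and Fern\'andez-Duque~\cite{DF} recently found that two derivatives can simulate a bijection and its inverse, so that the finite model property fails already for polytopological $\sf PDL$.
They conjectured that this logic is nevertheless decidable.

We show that a second agent also destroys completeness.
There is a simultaneous least fixed point with two components that are disjoint in every bitopological space, but whose disjointness Kozen's system cannot prove (Theorem~\ref{thmInc}).
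The cause is a failure of amalgamation among finite frames, and the same argument applies to $T_0$ spaces and to the fusion of $\sf S4.3$ with $\sf S4$.

We also supply the missing principle.
The \emph{comparison rule} allows us to assume that fresh variables record, at each point, the order in which the components of a fixed point become true.
With this rule, completeness transfers from the individual agents to their fusion, provided that their classes of spaces are closed under sums and open subspaces (Theorem~\ref{thmComp}).
This axiomatises the polytopological $\mu$-calculus.
It also shows that the calculus is decidable, which includes the conjecture of~\cite{DF}.

Without fixed points, Kripke completeness always transfers to fusions~\cite{KW,FS}.
Transfer results for $\sf PDL$ have been obtained by filtration~\cite{KSZ,RS}, but they entail the finite model property and so cannot apply here.
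Kozen's system is known to be complete for coalgebraic logics with a disjunctive basis and a complete one-step axiomatisation~\cite{ESV}, and for the hybrid $\mu$-calculus~\cite{Hyb}.
The two-way $\mu$-calculus, which also lacks the finite model property, has a complete cyclic proof system~\cite{AELMV}.

\paragraph{Layout}
Section~\ref{secSpaces} reviews the spaces we use, and Section~\ref{secSyntax} the $\mu$-calculus and the known results on which we rely.
Section~\ref{secCompare} introduces the comparison rule and shows how to assemble a model from single-agent pieces.
Section~\ref{secComp} proves completeness and decidability.
Section~\ref{secInc}, which is independent of the previous two, proves that Kozen's system alone is incomplete.
Some questions are collected in Section~\ref{secConc}.

\section{Modal and derivative spaces}\label{secSpaces}

We need to move between topological spaces and arbitrary Kripke frames, so we work with a notion covering both.

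\begin{definition}
A \emph{modal space} is a pair $(X,d)$, where $d\colon 2^X\to 2^X$ satisfies $d(\varnothing)=\varnothing$ and $d(A\cup B)=d(A)\cup d(B)$.
It is a \emph{derivative space} if also $d(d(A))\subseteq A\cup d(A)$ for all $A$.

A set $U$ is \emph{open} if $U\cap d(X\setminus U)=\varnothing$.
With the operator $A\mapsto d(A)\cap U$, it is then an \emph{open subspace}.
The \emph{sum} of disjoint spaces $(X_i,d_i)$ is their union, with $d(A)=\bigcup_i d_i(A\cap X_i)$.
A class of modal spaces is \emph{local} if it is closed under isomorphic copies, sums and open subspaces.
\end{definition}

\begin{exam}[topological spaces]
A topology yields two derivative spaces.
One may take $d(A)$ to be the closure of $A$, or its \emph{Cantor derivative}, the set of all $x$ lying in the closure of $A\setminus\{x\}$.
In both cases open sets and sums have their usual meaning.
Hence the classes of all spaces, of $T_0$ spaces and of $T_D$ spaces (those where $dd(A)\subseteq d(A)$ for the Cantor derivative) are local.
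\end{exam}

\begin{exam}[Kripke frames]\label{exKripke}
A frame $(W,R)$ is a modal space with $d(A)=R^{-1}[A]$, and the frames of any normal modal logic form a local class.
Finite irreflexive $\sf wK4$ frames are the same as finite topological spaces with the Cantor derivative.
Every finite $\sf wK4$ frame is a p-morphic image of one of these, obtained by replacing each reflexive point by two irreflexive points which see each other.
\end{exam}

\section{Syntax and semantics}\label{secSyntax}

Fix a finite non-empty set $\mathbb A$ of agents.
Formulas are given by
\[
\varphi,\psi::= z\mid\neg\varphi\mid\varphi\wedge\psi\mid\dia a\varphi\mid\mu z.\varphi,
\]
where $z$ is a propositional variable, $a\in\mathbb A$, and $\varphi$ is positive in $z$ in the last clause.
The duals of $\dia a$ and $\mu$ are $[a]$ and $\nu$.
We put $C\varphi=\nu z.(\varphi\wedge\bigwedge_a[a]z)$ and $C_a\varphi=\nu z.(\varphi\wedge[a]z)$.
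Simultaneous fixed points are abbreviations, by Beki\'c's lemma.

A \emph{polymodal space} is a structure $(X,(d_a)_{a\in\mathbb A})$ where each $(X,d_a)$ is a modal space, and a \emph{model} adds a valuation.
We set $\val{\dia a\varphi}=d_a\val\varphi$ and interpret $\mu$ as the least fixed point.
The logic of~\cite{DF} is a fragment of ours, since $\dia{\alpha^*}\varphi$ is $\mu z.(\varphi\vee\dia\alpha z)$.
Truth is preserved by restriction to a set that is open for all agents, such as $\val{C\varphi}$.

\begin{definition}
Let $\Lambda=(\Lambda_a)_{a\in\mathbb A}$ be a family of normal unimodal logics.
\emph{Kozen's system} $\mu\Lambda$ has as axioms all substitution instances of each $\Lambda_a$, written with the modality of $a$.
Its rules are modus ponens and necessitation.
To these it adds the axiom and rule
\[
\theta(\mu z.\theta)\to\mu z.\theta,
\qquad\qquad
\frac{\theta(\psi)\to\psi}{\mu z.\theta\to\psi}.
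\]
\end{definition}

This system is closed under substitution, and is sound whenever each $(X,d_a)$ validates $\Lambda_a$.
Throughout, $\vdash$ and `consistent' refer to $\mu\Lambda$.
We write $\mu\Lambda_a$ for the system with the single agent $a$.
Note that $\vdash\theta$ implies $\vdash C\theta$ and $\vdash C_a\theta$.

\begin{theorem}[\cite{Wal}]\label{thmWal}
Every formula valid on all Kripke frames is a theorem of $\mu\Lambda$.
\end{theorem}

The logic $\sf wK4T_0$ extends $\sf wK4$ by
\begin{equation}\label{eqT0}
p\wedge\Diamond(q\wedge\Diamond p)\to\Diamond p\vee\Diamond(q\wedge\Diamond q).
\end{equation}
Its frames are the $\sf wK4$ frames with at most one irreflexive point in each cluster.

\begin{theorem}[\cite{BBF}]\label{thmBBF}
For one agent, $\mu\sf wK4$, $\mu\sf wK4T_0$ and $\mu\sf K4$ are sound and complete for the Cantor derivative on all spaces, $T_0$ spaces and $T_D$ spaces, respectively, and $\mu\sf S4$ is sound and complete for topological closure.
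These four systems and $\mu\sf S4.3$ are also complete for their finite Kripke frames.
\end{theorem}

It is convenient to present formulas by equations.
A \emph{system} $\sys$ consists of a finite set $Q$ of \emph{states}, \emph{priorities} $0,\dots,m$ with $m$ odd, and formulas $(f_q)_{q\in Q}$ which are positive in designated variables $z_{k,r}$ ($k\le m$, $r\in Q$).
The other free variables of the $f_q$ are its \emph{parameters}.
The formula $\sys_q$ is the $q$-th component of
\[
\mu\bar z_m.\,\nu\bar z_{m-1}\cdots\mu\bar z_1.\,\nu\bar z_0.\,(f_q)_{q\in Q}.
\]
The system is \emph{simple} if each $f_q$ has no fixed points and mentions at most one agent.
We call this agent the \emph{owner} of $q$, choosing it arbitrarily if there is none.

In a model, a \emph{position} is a pair $(x,q)\in X\times Q$, and it is \emph{true} if $x\in\val{\sys_q}$.
In the \emph{game} for $\sys$, at $(x,q)$ Eloise chooses values for the $z_{k,r}$ that make $f_q$ hold at $x$.
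Abelard then chooses $k,r$ and a point $y$ in the value of $z_{k,r}$, and play moves to $(y,r)$ with priority $k$.
A player who cannot move loses.
Eloise wins an infinite play if the greatest priority occurring infinitely often is even.

A \emph{certificate} is a graph whose vertices are positions and whose edges are labelled by priorities, such that:
\begin{itemize}
\item for each vertex $(x,q)$, the formula $f_q$ holds at $x$ when each $z_{k,r}$ is interpreted as $\{y:(x,q)\xrightarrow{k}(y,r)\}$;
\item on each infinite path, the greatest priority occurring infinitely often is even.
\end{itemize}
Thus a certificate is a positional winning strategy.
The next lemma collects standard facts: game semantics for monotone operators, positional determinacy, and the equational normal form~\cite{AN,BKMP,EJ}.

\begin{lemma}\label{lemGame}
\begin{enumerate}
\item A position is true iff Eloise wins from it. All vertices of a certificate are true, and some certificate has all true positions as vertices.
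\item For every $\varphi$ one can compute a simple system $\sys$ and a state $q$ such that $\varphi\leftrightarrow\sys_q$ holds in all models.
\end{enumerate}
\end{lemma}

In Sections~\ref{secCompare} and~\ref{secComp}, $p$ always denotes an odd priority.
A \emph{$p$-path} is a path all of whose priorities are at most $p$.
It is \emph{strict} if $p$ occurs on it.
A certificate contains no strict $p$-path from a vertex to itself.

\section{Comparing stages}\label{secCompare}

\begin{definition}
Given a system $\sys$, take fresh variables $c^p_{qr}$ for $q,r\in Q$ and odd $p\le m$.
Let $\hs$ be the system with
\[
\widehat f_q=f_q\wedge\bigwedge_{p,r}\big((c^p_{qr}\to z_{p,r})\wedge(\neg c^p_{rq}\to z_{p-1,r})\big).
\]
The proof system $\mu^+\Lambda$ extends $\mu\Lambda$ by the \emph{comparison rule}
\[
\frac{\neg\hs_q}{\neg\sys_q}.
\]
\end{definition}

Read $c^p_{qr}$ as `here, $q$ becomes true later than $r$, as far as priorities $p$ and above are concerned'.
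The new conjuncts make each state wait for those that precede it.
The use of fresh variables is in the style of Gabbay's irreflexivity rule~\cite{Gabbay}, and soundness rests on the signatures of Streett and Emerson~\cite{SE}.
Ohlmann~\cite{Ohlmann} likewise obtains an order by adding edges to a winning strategy.

\begin{lemma}\label{lemSound}
The comparison rule preserves validity on every polymodal space.
\end{lemma}

\begin{proof}
Let $G$ be a certificate for $\sys$ in some model.
It suffices to interpret the fresh variables so that $G$ extends to a certificate for $\hs$.

There is no infinite sequence of vertices in which each is joined to the next by a strict $p$-path.
So we may define the ordinal $\rho_p(u)$ as the supremum of $\rho_p(v)+1$ over all $v$ reachable from $u$ by a strict $p$-path.
Put $\sigma_p=(\rho_m,\rho_{m-2},\dots,\rho_p)$, ordered lexicographically, and let $\sigma_p(u)=\infty$ if $u$ is not a vertex.
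Then:
\begin{quote}
$(*)$ for every $p$, the value of $\sigma_p$ does not increase along edges of priority at most $p$, and decreases along edges of priority $p$.
\end{quote}
Let $c^p_{qr}$ hold at $x$ iff $\sigma_p(x,q)>\sigma_p(x,r)$.
From each vertex $(x,q)$, add an edge to $(x,r)$ of priority $p$ if $\sigma_p(x,q)>\sigma_p(x,r)$, and one of priority $p-1$ if $\sigma_p(x,q)\ge\sigma_p(x,r)$.
The targets of these edges are vertices, and the new conjuncts are satisfied.
Property $(*)$ persists, and it rules out infinite paths whose greatest recurring priority is odd.
\end{proof}

The benefit is that every path returning to its starting point is summarised by a single edge, much as with Vardi's annotations~\cite{Vardi}.
At a given point, write $q\succ_p r$ if $c^p_{qr}$ holds, and $q\succeq_p r$ if $c^p_{rq}$ fails.

\begin{lemma}\label{lemLoop}
Let $G$ be a certificate for $\hs$ and $x$ a point.
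Let $q,r$ range over the states that form a vertex with $x$.
\begin{enumerate}
\item If $q\succeq_p r$ then $(x,q)\xrightarrow{p-1}(x,r)$, and if $q\succ_p r$ then $(x,q)\xrightarrow{p}(x,r)$.
\item If a $p$-path leads from $(x,q)$ to $(x,r)$ then $q\succeq_p r$. If it is strict then $q\succ_p r$.
\item On these states, $\succeq_p$ is a total preorder with strict part $\succ_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is required by $\widehat f_q$.
If the second failed, the first would give an edge back to $(x,q)$ closing a strict $p$-path.
The empty path and paths of length two now show that $\succeq_p$ is reflexive and transitive.
If $q\not\succeq_p r$ then $r\succ_p q$, and so $r\succeq_p q$ by the first two items.
\end{proof}

We call the edges of the first item \emph{local}.
Now fix a simple system $\sys$.
Let $\sys^a$ be the result of replacing $f_q$ by $\top$ whenever $a$ does not own $q$.

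A \emph{type} $t$ consists of truth values for the parameters of $\hs$ and a set $Q_t\subseteq Q$ on which every $\succeq_p$ is a total preorder.
Choose a representative of each equivalence class of each of these preorders.
A \emph{register} of $t$ is a pair $(p,q)$, where $q$ is such a representative for $\succeq_p$.
A \emph{list} for $t$ is a sequence of distinct registers of $t$, and it is \emph{full} if it contains them all.

An \emph{$a$-tile} is a modal space with a distinguished \emph{root} $x$, a type $t(y)$ for each point $y$, and a certificate for $\widehat{\sys^a}$ with vertices $\{(y,q):q\in Q_{t(y)}\}$.
Here the valuation is the one given by the types.

Let $(p,q)$ be a register of $t(x)$ and let $y$ be a point of the tile.
The \emph{heir} of $(p,q)$ at $y$ is the register $(p,r)$ of $t(y)$ with $r$ greatest under $\succeq_p$ such that a $p$-path leads from $(x,q)$ to $(y,r)$.
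Thanks to the local edges, the heir exists as soon as some $p$-path leads from $(x,q)$ to a position at $y$.
The heir is \emph{strict} if it can be reached by a strict $p$-path.

\begin{definition}
A \emph{quasimodel} over classes $(\mathcal C_a)_{a\in\mathbb A}$ consists of:
\begin{itemize}
\item a set $T$ of types;
\item a \emph{score} $s(t,\ell)\in\mathbb N^{|\ell|}$ for each $t\in T$ and each list $\ell$ for $t$;
\item for each $t\in T$, full list $\ell$ for $t$ and agent $a$, an $a$-tile on a space in $\mathcal C_a$, with root of type $t$ and all types in $T$.
\end{itemize}
Each of these tiles must satisfy the following, where scores are ordered lexicographically.
\begin{quote}
(Q) If $\ell_1,\dots,\ell_i$ have distinct heirs $\ell'_1,\dots,\ell'_i$ at $y$, then $s(t(y),\ell'_1\cdots\ell'_i)\le s(t,\ell_1\cdots\ell_i)$.
The inequality is strict if the heir of $\ell_i$ is strict.
\end{quote}
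\end{definition}

Lists will order registers by age, as in Safra's construction~\cite{Safra}.
Scores play the role of the lexicographic ranking functions used in size-change termination~\cite{BA}.

\begin{lemma}\label{lemModel}
Suppose that each $\mathcal C_a$ is local, and that some quasimodel over these classes has a type $t_0$ with $q_0\in Q_{t_0}$.
Then $\sys_{q_0}$ is satisfiable on a polymodal space with $(X,d_a)\in\mathcal C_a$ for all $a$.
\end{lemma}

\begin{proof}
Start with one point, carrying $t_0$ and any full list.
Whenever a point $x$ carrying $(t,\ell)$ does not yet lie in an $a$-tile, attach a fresh copy of the $a$-tile for $(t,\ell)$ with $x$ as its root.
Every other point $y$ of the copy keeps its type.
Its full list begins with the heirs of $\ell_1,\ell_2,\dots$ at $y$, in this order, omitting those that do not exist or are already listed.
The remaining registers follow in any order.

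After $\omega$ rounds we have a set $X$ in which each point lies in exactly one $a$-tile for each $a$.
The incidence graph of points and tiles is a tree.
Let $(X,d_a)\in\mathcal C_a$ be the sum of the $a$-tiles, take the valuation from the types, and let $G$ be the union of the certificates of all tiles.
We claim that $G$ is a certificate for $\sys$.
The first condition holds at $(x,q)$, because it holds in the tile of the owner of $q$, which is open for that agent.
For the second, suppose towards a contradiction that $G$ has an infinite $p$-path $\pi$ on which $p$ occurs infinitely often.

\smallskip\noindent\emph{Step 1: Lemma~\ref{lemLoop}.2 holds for paths in $G$.}
Consider a $p$-path from $(x,q)$ to $(x,r)$, and argue by induction on the number of tiles whose edges it uses.
If there are several, choose one that is farthest from $x$.
It meets the other used tiles in a single point $y$, and each maximal segment of the path within it begins and ends at $y$.
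By Lemma~\ref{lemLoop}, each such segment can be replaced by a local edge at $y$, of priority $p$ if the segment is strict and $p-1$ otherwise.
Local edges belong to every tile containing $y$, so we have eliminated a tile.

\smallskip\noindent\emph{Step 2: $\pi$ follows a branch.}
An excursion of $\pi$ out of a tile leaves and returns at the same point, so by Step 1 it can be replaced by a local edge.
If $\pi$ visited some tile infinitely often, we would thus obtain a forbidden path in the certificate of that tile.
So $\pi$ visits each tile finitely often, and therefore follows an infinite branch of the tree.
That is, it passes through points $x_0,x_1,\dots$, where $x_{n+1}$ is a non-root point of a tile $K_n$ with root $x_n$.

Let $(x_n,\pi_n)$ be the last position of $\pi$ at $x_n$.
Replacing excursions, we get $p$-paths in $K_n$ from $(x_n,\pi_n)$ to $(x_{n+1},\pi_{n+1})$.
Infinitely many of these are strict.

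\smallskip\noindent\emph{Step 3: threads.}
A \emph{thread} is a sequence of registers at $x_n,x_{n+1},\dots$, for some $n$, each of which is the heir of the previous one.
Let $i\ge0$ be greatest such that, for almost all $n$, the list of $x_n$ has at least $i$ entries and the first $i$ have distinct heirs at $x_{n+1}$.
These heirs are then the first $i$ entries at $x_{n+1}$, so we obtain $i$ threads, which we call \emph{permanent}.
By (Q), for each $j\le i$ the score of the first $j$ entries is eventually non-increasing, hence eventually constant.
After discarding an initial part of the branch, we may therefore assume that no permanent thread passes to a strict heir.

The index of a thread in the list never increases.
It remains equal to $j$ only if the first $j$ entries have distinct heirs.
Hence every infinite thread eventually coincides with a permanent one.

Say that a thread $(p,r_n)_n$ \emph{dominates at $n$} if $r_n\succeq_p\pi_n$.
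In that case a $p$-path in $K_n$ leads from $(x_n,r_n)$ to $(x_{n+1},\pi_{n+1})$, so the thread continues and dominates at $n+1$.
Choose $n$ so that the path from $\pi_n$ to $\pi_{n+1}$ is strict, and so large that every permanent thread which ever dominates already does so at $n$.
Let $(p,r'_k)_{k>n}$ be the thread starting from the class of $\pi_{n+1}$.
It is infinite and dominates, so it eventually coincides with a permanent thread $(p,r_k)_k$ that dominates at $n$.

We claim that $r_k\succ_p r'_k$ for all $k>n$, which is a contradiction.
There is a strict $p$-path in $K_{k-1}$ from $(x_{k-1},r_{k-1})$ to $(x_k,r'_k)$.
For $k=n+1$ it goes through $\pi_n$ and $\pi_{n+1}$.
For larger $k$ it starts with the local edge to $r'_{k-1}$ given by the induction hypothesis.
If $r'_k\succeq_p r_k$, this path would extend to $(x_k,r_k)$, making $(p,r_k)$ a strict heir.
So $r_k\succ_p r'_k$, as claimed.
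\end{proof}

\section{Completeness results}\label{secComp}

It remains to obtain a quasimodel from a consistent formula.
In an actual model, scores could be read off the stages of the fixed points.
Here we need a definable substitute for `the first stage at which a given set is reached'.
The idea goes back to Kozen's use of contexts~\cite{Kozen}.

We identify a tuple of formulas $Y=(Y_q)_{q\in Q}$ with the set of positions $(x,q)$ such that $x\in\val{Y_q}$.
A \emph{cut} is a triple $\kappa=(p,Y,Y')$, where $Y$ and $Y'$ are such tuples.
An edge $u\xrightarrow{k}v$ \emph{respects} $\kappa$ if either $k>p$ or the following hold:
\[
u\in Y\Rightarrow v\in Y,\qquad
u\in Y'\Rightarrow v\in Y',\qquad
(u\in Y\text{ and }k=p)\Rightarrow v\in Y'.
\]
Given a system $\T$, form $\T^\kappa$ as follows.
In the $q$-th equation, distinguish cases on the truth values of $Y_q$ and $Y'_q$.
In each case, conjoin to each $z_{k,r}$ whichever of $Y_r,Y'_r$ the conditions above require.

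A certificate for $\T$ whose edges respect $\kappa$ is then a certificate for $\T^\kappa$.
Conversely, a certificate for $\T^\kappa$ becomes one for $\T$ that respects $\kappa$, once the offending edges are deleted.

\begin{lemma}\label{lemCut}
For every system $\T$, odd priority $p$ and tuple of formulas $D$, there is a cut $\kappa=(p,Y,Y')$ such that in every model:
\begin{enumerate}
\item $D\cap Y'=\varnothing$;
\item if $D$ contains a true position of $\T$, then $D\cap Y\ne\varnothing$;
\item $\T$ and $\T^\kappa$ have the same true positions.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{weight} of a finite play is its greatest priority, or $0$ if it has no moves.
Call a weight \emph{bad} if it is odd and at least $p$, and \emph{good} if it is even and greater than $p$.
The remaining weights are those below $p$.

Let $Y$ consist of the positions from which Eloise has a winning strategy under which no finite play ending in $D$ has bad weight.
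Define $Y'\subseteq Y$ in the same way, but requiring all such plays to have good weight.
Both sets are uniformly definable.
Indeed, use a system with states $(q,k)$, where $k$ records the weight so far, and add the conjunct $\neg D_q$ whenever $k$ is not allowed.

The first item holds since $0$ is not good.
For the second, take a certificate containing all true positions.
If $D\cap Y=\varnothing$, then from each vertex in $D$ a path of bad weight leads to a vertex in $D$.
Concatenating such paths gives an infinite path whose greatest recurring priority is odd.
So no vertex lies in $D$.

For the third, we describe a winning strategy from any true position, all of whose moves respect $\kappa$.
It proceeds in \emph{phases}.
In a $Y$-phase or $Y'$-phase, Eloise follows a strategy witnessing that the first position of the phase lies in $Y$ or $Y'$, respectively.
Until the first phase begins, she follows any winning strategy.

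Consider the weight of the play since the current phase began.
A $Y'$-phase \emph{guarantees} both $Y$ and $Y'$ when this weight is not good.
A $Y$-phase guarantees both when it is bad, and guarantees $Y$ when it is below $p$.
In each case, the remainder of the strategy witnesses that the current position lies in the guaranteed sets.
Eloise starts a new $Y'$-phase whenever the position is in $Y'$ and $Y'$ is not guaranteed.
She starts a new $Y$-phase whenever it is in $Y\setminus Y'$ and $Y$ is not guaranteed.

A move of priority at most $p$ preserves guarantees, and a move of priority $p$ turns a guarantee of $Y$ into one of $Y'$.
So all moves respect $\kappa$.
If a play has finitely many phases, it eventually follows a winning strategy.
Otherwise, note that a phase ends either with good weight, or as a $Y$-phase of weight below $p$ that is followed by a $Y'$-phase.
Thus infinitely many phases have good weight and all others have weight below $p$, so Eloise wins.
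\end{proof}

\begin{lemma}\label{lemQuasi}
Suppose that each $\mu\Lambda_a$ is complete for a local class $\mathcal C_a$.
If $\sys$ is simple and $\hs_{q_0}$ is consistent, then some quasimodel over $(\mathcal C_a)_{a\in\mathbb A}$ has a type $t_0$ with $q_0\in Q_{t_0}$.
If each $\mu\Lambda_a$ is complete for the finite members of $\mathcal C_a$, the tiles can be taken to be finite.
\end{lemma}

\begin{proof}
Let $T$ be the set of consistent conjunctions that decide each parameter of $\hs$ and each formula $\hs_q$.
For $t\in T$, let $Q_t$ be the set of $q$ such that $\hs_q$ is a conjunct of $t$.
By Theorem~\ref{thmWal}, $t$ holds somewhere in a Kripke model, so it is a type by Lemma~\ref{lemLoop}.
Some $t_0\in T$ has $q_0\in Q_{t_0}$.

\smallskip\noindent\emph{Scores.}
We recursively define \emph{addresses} $w=(p_1,n_1)\cdots(p_i,n_i)$, with $n_j\in\mathbb N$.
Each address has a system $\T^w$ with the same true positions as $\hs$ in every model.
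Each non-empty address also has a cut $\kappa^w=(p_i,Y^w,Y'^{\,w})$.
For $t\in T$ and a list $\ell=(p_1,q_1)\cdots(p_i,q_i)$ for $t$ with the same priorities as $w$, put
\[
\delta_w(t,\ell)=t\wedge\bigwedge_{1\le j\le i}Y^{w\rest j}_{q_j}.
\]
We say that $(t,\ell)$ \emph{fits} $w$ if this formula is consistent.

The empty address has the system $\hs$.
Given $w$ and $p$, let $\mathcal D_0$ be the finite set of pairs $(t,\ell(p,q))$ such that $(t,\ell)$ fits $w$ and $\ell(p,q)$ is a list for $t$.
As long as $\mathcal D_n\neq\varnothing$, apply Lemma~\ref{lemCut} to $\T^w$, $p$ and
\[
D_q=\bigvee\{\delta_w(t,\ell):(t,\ell(p,q))\in\mathcal D_n\}.
\]
Declare $w(p,n)$ to be an address, with the resulting cut $\kappa=(p,Y,Y')$ and the system $(\T^w)^\kappa$.
Let $\mathcal D_{n+1}$ consist of the members of $\mathcal D_n$ that do not fit $w(p,n)$.

Some member of $\mathcal D_n$ does fit.
Indeed, each $D_q$ implies $\hs_q$, and hence $\T^w_q$.
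So Lemma~\ref{lemCut}.2, applied to an open submodel, and Theorem~\ref{thmWal} give
\[
\vdash C\bigwedge_q\neg(D_q\wedge Y_q)\to\bigwedge_q\neg D_q.
\]
If no member fitted, the antecedent would be provable.
But some $D_q$ is consistent.

Thus the process stops, and whenever $(t,\ell)$ fits $w$, each extension of $\ell$ fits an extension of $w$.
Let $s(t,\ell)$ be the least tuple $(n_1,\dots,n_i)$ for which $(t,\ell)$ fits the corresponding address.
By what we have just shown, it exists, and $s(t,\ell\rest j)=s(t,\ell)\rest j$.

\smallskip\noindent\emph{Tiles.}
Fix $t\in T$, a full list $\ell$ and an agent $a$.
Let $w$ be the address given by $s(t,\ell)$.
Let $\Phi$ consist of the parameters of $\hs$, the formulas $\hs_q$, and the formulas of the cuts $\kappa^{w\rest j}$.

Form a system $\mathcal U$ from $\widehat{\sys^a}$ by adding the conjunct $\hs_q$ to the $q$-th equation, for each $q$, and then imposing these cuts.
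Since $\hs$ and $\T^w$ have the same true positions, every model has a certificate for $\hs$ that contains all of them and respects the cuts.
This is also a certificate for $\mathcal U$.
Hence $\vdash\hs_q\to\mathcal U_q$ by Theorem~\ref{thmWal}.
Let $\theta$ be the conjunction of these implications with the disjunction of all consistent conjunctions deciding each member of $\Phi$.
Then $\vdash C_a\theta$, so
\[
\delta_w(t,\ell)\wedge C_a\theta
\]
is consistent.

If we regard the members of $\Phi$ as propositional variables, this formula mentions only the agent $a$.
By closure under substitution it is then $\mu\Lambda_a$-consistent.
So it holds at a point $x$ of a model on a space in $\mathcal C_a$, which can be chosen finite under the additional hypothesis.
Restricting to the open set $\val{C_a\theta}$, we may assume that $\theta$ holds everywhere.

Each point $y$ is now labelled by a consistent choice of truth values for $\Phi$, and in particular by a type $t(y)\in T$.
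The true positions of $\mathcal U$ are exactly the $(y,q)$ with $q\in Q_{t(y)}$.
Take a certificate containing them, and delete the edges that do not respect the cuts.
The result is an $a$-tile with root $x$.

\smallskip\noindent\emph{Condition (Q).}
Suppose that $\ell_1,\dots,\ell_i$ have distinct heirs $\ell'=(p_1,r_1)\cdots(p_i,r_i)$ at $y$.
The root satisfies $\delta_w(t,\ell)$ and the edges respect the cuts, so $y$ is labelled by $Y^{w\rest j}_{r_j}$ for all $j\le i$.
As the label of $y$ is consistent, $(t(y),\ell')$ fits $w\rest i$.
This gives the weak inequality.

Now let the last heir be strict, and write $w\rest i=v(p_i,n_i)$.
Then $y$ is also labelled by $Y'^{\,w\rest i}_{r_i}$, so this formula is consistent with $\delta_v(t(y),\ell'\rest(i-1))$.
Consider the sets $\mathcal D_n$ defined for $v$ and $p_i$.
The pair $(t(y),\ell')$ belongs to $\mathcal D_0$.
By Lemma~\ref{lemCut}.1 and Theorem~\ref{thmWal}, it does not belong to $\mathcal D_{n_i}$.
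So it fits $v(p_i,n)$ for some $n<n_i$, and the inequality is strict.
\end{proof}

\begin{theorem}\label{thmComp}
For each $a\in\mathbb A$, suppose that $\mu\Lambda_a$ is sound and complete for a local class $\mathcal C_a$.
Then $\mu^+\Lambda$ is sound and complete for the polymodal spaces with $(X,d_a)\in\mathcal C_a$ for all $a$.
Every valid formula has a proof that uses the comparison rule only once.
\end{theorem}

\begin{proof}
Soundness follows from Lemma~\ref{lemSound}.
Let $\varphi$ be valid.
By Lemma~\ref{lemGame} and Theorem~\ref{thmWal}, $\vdash\neg\varphi\leftrightarrow\sys_{q_0}$ for some simple $\sys$ and state $q_0$.
If $\hs_{q_0}$ were consistent, Lemmas~\ref{lemQuasi} and~\ref{lemModel} would give a countermodel to $\varphi$.
So $\vdash\neg\hs_{q_0}$.
The comparison rule yields $\neg\sys_{q_0}$, and hence $\varphi$.
\end{proof}

\begin{corollary}\label{corTop}
If every $\Lambda_a$ is $\sf wK4$, then $\mu^+\Lambda$ is sound and complete for the Cantor derivative on all polytopological spaces.
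It is already complete for those in which each topology is a sum of finite spaces.
With $\sf wK4T_0$ in place of $\sf wK4$, it is sound and complete for polytopological $T_0$ spaces.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thmBBF} and~\ref{thmComp}.
For the second claim, note that sums of finite topological spaces form a local class.
By Example~\ref{exKripke}, $\mu\sf wK4$ is complete for this class.
\end{proof}

\begin{corollary}
If each $\Lambda_a$ is one of $\sf wK4$, $\sf wK4T_0$, $\sf K4$, $\sf S4$ and $\sf S4.3$, then $\mu^+\Lambda$ is decidable.
In particular, the polytopological $\mu$-calculus and polytopological $\sf PDL$ with the Cantor derivative are decidable.
\end{corollary}

\begin{proof}
The theorems can be enumerated.
For the non-theorems, let $\mathcal C_a$ be the class of $\Lambda_a$-frames, and let $\sys_{q_0}$ be equivalent to $\neg\varphi$ with $\sys$ simple.
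By Theorem~\ref{thmBBF} and the proof of Theorem~\ref{thmComp}, $\varphi$ is unprovable iff some quasimodel with finite tiles has a type $t$ with $q_0\in Q_t$.
Such a quasimodel is a finite object, and its defining conditions can be checked effectively.
\end{proof}

\section{Incompleteness of Kozen's system}\label{secInc}

We now show that the comparison rule cannot be dropped.
The starting point is a pair of finite frames that have a common p-morphic image but cannot be amalgamated.
Failures of amalgamation are familiar from work on interpolation; see~\cite{KM} for $\sf wK4$.

\begin{definition}
Let $F_0,F_1,F_2$ be disjoint finite frames for a unimodal logic $L$, with distinguished points $r_0,r_1,r_2$, called \emph{roots}.
Let $h$ map each of $F_1,F_2$ p-morphically onto $F_0$, with $h^{-1}(r_0)=\{r_1,r_2\}$.
Take a variable $z_x$ for each $x\in F_1\cup F_2$.
A valuation is \emph{separated} if $\val{z_x}\cap\val{z_y}=\varnothing$ whenever $h(x)\ne h(y)$, and whenever $x,y$ are distinct points of the same frame.

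These data form an \emph{obstruction} for $L$ if there are fixed-point-free formulas $\alpha_1,\alpha_2$, with $\alpha_i$ built positively from the variables $z_x$ ($x\in F_i$), such that:
\begin{enumerate}
\item $\alpha_i$ holds at $r_i$ in $F_i$ when each $z_x$ is interpreted as $\{x\}$;
\item $\alpha_1\wedge\alpha_2$ holds nowhere under a separated valuation on a modal space validating $L$.
\end{enumerate}
\end{definition}

In the examples, the root of each frame lies strictly below all its other points.
The first condition is checked by inspection.

\begin{exam}[all spaces]\label{exAll}
Let $L=\sf wK4$, and let the roots be irreflexive.
Above the root, $F_0$ has one reflexive point, $F_1$ has a cluster of two irreflexive points $1,2$, and $F_2$ has a cluster of two reflexive points $3,4$.
Put
\[
\alpha_1=\Diamond\Box(z_2\wedge\Box z_1),\qquad
\alpha_2=\Box\big((z_3\vee z_4)\wedge\Diamond\Diamond z_3\wedge\Diamond\Diamond z_4\big).
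\]
The first is a version of the formula $\tt Two$ of~\cite{DF}, with two disjoint variables in place of an atom and its negation.

Suppose that both hold under a separated valuation.
By symmetry, we may assume that some point satisfies $\Box z_2\wedge\Box\Box z_1\wedge z_3\wedge\Diamond\Diamond z_4$.
This point satisfies $\Diamond\Diamond(z_1\wedge z_4)$ but not $z_4$, so by weak transitivity it satisfies $\Diamond z_1$.
Then it satisfies $\Diamond(z_1\wedge z_2)$, which is impossible.
\end{exam}

In the next two examples, $F_i$ consists of its root and a top cluster containing reflexive points $u_i,v_i$, together with one extra point $x$ in $F_1$ and one extra point $y$ in $F_2$.
We set $h(u_i)=h(x)=u_0$ and $h(v_i)=h(y)=v_0$, and write $\beta_i=z_{u_i}\vee z_{v_i}$.

\begin{exam}[$T_0$ spaces]
Let $L=\sf wK4T_0$, and let the roots be irreflexive.
Let $x$ and $y$ be irreflexive members of the top clusters.
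Put
\[
\alpha_1=\Diamond(z_x\wedge\Box\beta_1\wedge\Box\Diamond z_x),\qquad
\alpha_2=\Box(z_y\vee\Diamond\gamma),\qquad\text{where }\gamma=z_y\wedge\Box\beta_2.
\]
If both hold under a separated valuation, some point satisfies $z_x\wedge\neg\Diamond z_x\wedge\Diamond(\gamma\wedge\Diamond z_x)$.
Since $\gamma\wedge\Diamond\gamma$ holds nowhere, this contradicts~\eqref{eqT0}.
\end{exam}

\begin{exam}[linear preorders]\label{exLin}
Let $L=\sf S4.3$, and let all points be reflexive.
Place $x$ and $y$ strictly between the root and the top cluster.
Put
\[
\alpha_1=\Diamond z_x\wedge\Box(z_{r_1}\vee z_x\vee\Box\beta_1),\qquad
\alpha_2=\Diamond z_y\wedge\Box(z_{r_2}\vee z_y\vee\Box\beta_2).
\]
Under a separated valuation these imply $\Diamond(z_x\wedge\Box\neg z_y)\wedge\Diamond(z_y\wedge\Box\neg z_x)$.
This contradicts the axiom $\Box(\Box p\to q)\vee\Box(\Box q\to p)$.
\end{exam}

Fix distinct agents $a,b$ and an obstruction for $\Lambda_a$, with the $\alpha_i$ written using the modality of $a$.
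Let $F_3$ be a further copy of $F_2$, with its own variables and formula $\alpha_3$.
Extend $h$ and the notion of a separated valuation to $J=F_1\cup F_2\cup F_3$.

For each set $\{x,y\}$ of two points of the same frame with $h(x)=h(y)$, choose one ordering $(x,y)$.
Call these pairs \emph{channels}, and let $E$ be the set of channels.
No root occurs in a channel.
Moreover, $E\ne\varnothing$.
Otherwise $h$ would be an isomorphism on each frame, and $\alpha_1\wedge\alpha_2$ would hold at $r_0$ under the separated valuation $\val{z_x}=\{h(x)\}$.

Take variables $p_u$ ($u\in F_0$), $o_x$ ($x\in J$) and $l_e$ ($e\in E$).
Write $p^!_u=p_u\wedge\bigwedge_{v\neq u}\neg p_v$, define $o^!_x$ likewise, and let $o=\bigvee_xo_x$.
Let $(\zeta_x)_{x\in J}$ be the simultaneous least fixed point of the equations $z_x=g_x$, where
\[
g_x=p^!_{h(x)}\wedge\Big(o^!_x\vee\Big(\neg o\wedge\bigwedge_{e=(x,y)\in E}\dia b(l_e\wedge\alpha_1)\wedge\bigwedge_{e=(y,x)\in E}[b](l_e\to\alpha_2\vee\alpha_3)\Big)\Big).
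\]

\begin{lemma}\label{lemValid}
If $(x,y)\in E$, then $\neg(\zeta_x\wedge\zeta_y)$ is valid on every polymodal space in which $(X,d_a)$ validates $\Lambda_a$.
\end{lemma}

\begin{proof}
We show that every transfinite approximation of the fixed point is separated.
This is clear at zero and at limits.
Suppose that $\bar z$ is separated.
If $h(x)\ne h(y)$, the first conjuncts of $g_x$ and $g_y$ are incompatible.
If $e=(x,y)\in E$, then $g_x\wedge g_y$ implies both $\dia b(l_e\wedge\alpha_1)$ and $[b](l_e\to\alpha_2\vee\alpha_3)$.
Hence it implies $\dia b(\alpha_1\wedge(\alpha_2\vee\alpha_3))$, which holds nowhere.
\end{proof}

To see that this induction is not available in $\mu\Lambda$, we use a general frame in which fixed points are computed among the admissible sets, as in~\cite{AKM}.
Its set of points $W$ is the union of the \emph{blocks}
\[
\{(n,e,x):x\in F_i\}\quad(n\in\mathbb N,\ e\in E,\ i=1,2,3),
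\qquad
\{(\infty,e,x):x\in F_0\}\quad(e\in E).
\]
A block, and each of its points, has a \emph{level} $n\le\infty$, a \emph{channel} $e$ and a \emph{kind} $i\in\{0,1,2,3\}$.
The relation of $a$ makes $W$ the disjoint union of the blocks, each being a copy of its frame $F_i$.
Put $\lim(n,e,x)=(\infty,e,h(x))$ for finite $n$, and let $\lim$ fix the points of kind $0$.
Two points are \emph{alike} if they have the same limit.

We define a second relation $R$.
Roots of blocks, and points of level $0$, have no $R$-successors.
Any other point $(n,e',x)$ sees, for each channel $e$, the roots of the blocks of channel $e$ whose kind lies in
\begin{equation}\label{eqKinds}
\{0,1\}\ \text{ if }e=(x,y)\text{ for some }y,\qquad
\{2,3\}\ \text{ if }e=(y,x)\text{ for some }y,\qquad
\{0\}\ \text{ otherwise.}
\end{equation}
Here the blocks of non-zero kind are taken at level $n-1$.

No two $R$-edges are consecutive, so the reflexive closure of $R$ is a partial order.
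We give this order to $b$ and to every further agent.
Their modalities are definable from $\dia R$, so it suffices to interpret formulas in the modalities of $a$ and $R$.

A set $A\subseteq W$ is \emph{admissible} if $w\in A\Leftrightarrow\lim w\in A$ for all but finitely many $w$.
Every level is finite, and $\lim$ satisfies the p-morphism conditions for both relations at all points of non-zero level.
Edges lower the level by at most one.
It follows that the admissible sets are closed under the Boolean and modal operations.

Valuations are now assumed to be admissible, and formulas are in negation normal form.
The value of $\mu z.\psi$ is to be the least admissible $P$ with $\psi(P)\subseteq P$, and dually for $\nu$.
Call a formula \emph{defined} if it and all its subformulas have values under every valuation.
The usual inductions show that defined formulas are monotone in their positive variables and closed under substitution, and that the values of $\mu$- and $\nu$-formulas are fixed points.
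We must show that every formula is defined.

Associate to each formula $\chi$ a finite set $B(\chi)$.
If $\chi$ is a literal or begins with $\dia R$ or $[R]$, then $B(\chi)=\{\chi\}$.
For $\wedge$, $\vee$, $\dia a$ and $[a]$, take the union of the sets for the immediate subformulas.
For $\eta\in\{\mu,\nu\}$, put
\[
B(\eta z.\chi)=\{\beta[\eta z.\chi/z]:\beta\in B(\chi),\ \beta\ne z\}.
\]

\begin{lemma}\label{lemTransfer}
Let $S$ be an $a$-bisimulation between two blocks of finite level.
Say that $\chi$ \emph{transfers} from a valuation $V$ to a valuation $V'$ if $S[\val\chi_V]\subseteq\val\chi_{V'}$.
If $\chi$ is defined and every member of $B(\chi)$ transfers, then so does $\chi$.
\end{lemma}

\begin{proof}
We use induction on the formula, for all $V,V'$.
Only the cases $\eta z.\chi$ need comment.
Let $M$ and $M'$ be the values of this formula under $V$ and $V'$.
By assumption and monotonicity, each $\beta\in B(\chi)\setminus\{z\}$ transfers from $V[z:=A]$ to $V'[z:=A']$ whenever $A\subseteq M$ and $M'\subseteq A'$ are admissible.
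If also $S[A]\subseteq A'$, then $\chi$ transfers between these valuations, by the induction hypothesis.

For $\mu$, take $A=\{w\in M:S[w]\subseteq M'\}$ and $A'=M'$.
The set $A$ is admissible, since it differs from $M$ by finitely many points of finite level.
Now $\val\chi_{V[z:=A]}$ is contained in $M$, and its image is contained in $M'$.
So it is contained in $A$, and therefore $M\subseteq A$.

For $\nu$, take $A=M$ and $A'=M'\cup S[M]$.
Then $A'\subseteq\val\chi_{V'[z:=A']}$, and therefore $A'\subseteq M'$.
\end{proof}

\begin{lemma}\label{lemDefined}
Every formula is defined.
\end{lemma}

\begin{proof}
By induction and duality, it suffices to consider $\mu z.\psi$ with $\psi$ defined.
Fix the values of the other variables.
Let $\mathcal P$ be the family of admissible $P$ with $\psi(P)\subseteq P$, and let $Z^*=\bigcap\mathcal P$.
There are finitely many points of kind $0$.
So we may choose an admissible $Z_0\subseteq Z^*$ containing every point of kind $0$ that lies in some admissible subset of $Z^*$.
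Put $Z_{k+1}=Z_k\cup\psi(Z_k)$.
These are admissible subsets of $Z^*$.
If the sequence stabilises, its last member is the least element of $\mathcal P$, as required.

In what follows, $\chi$ ranges over defined formulas that are positive in $z$.
Put
\[
\chi^-=\bigcup_k\chi(Z_k),\qquad\chi^+=\bigcap_{P\in\mathcal P}\chi(P),
\]
so that $\chi^-\subseteq\chi^+$.
Call a pair of kinds $(i,j)$ \emph{safe for $\chi$} if there is $N\in\mathbb N$ such that
\[
w\in\chi^-\ \Longrightarrow\ w'\in\chi^+
\]
whenever $w,w'$ are alike, have kinds $i,j$, and have levels at least $N$.
Call it \emph{safe} if it is safe for all $\chi$.
We show that every pair is safe.

\smallskip\noindent\emph{Pairs involving $0$.}
If a point $w$ of kind $0$ lies in some $\chi(Z_k)$, then so do almost all points alike to $w$, and these lie in $\chi^+$.
If a point $w'$ of kind $0$ lies outside some $\chi(P)$, then so do almost all points alike to $w'$, and these lie outside $\chi^-$.
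Thus $(0,j)$ and $(i,0)$ are safe.

\smallskip\noindent\emph{A reduction.}
Let $i,j\ne0$, and suppose that $(i,j)$ is safe for all formulas beginning with $\dia R$ or $[R]$.
We claim that it is safe.
Given $\chi$, choose $N$ that works for all such formulas in $B(\chi)\cup B(\psi)$.
Take it so large that alike points of level at least $N$ agree on $Z_0$, and on the free variables of $\chi$ and $\psi$ other than $z$.

Let $w,w'$ be as in the definition of safety.
Being alike is an $a$-bisimulation $S$ between their blocks, since $h$ is a p-morphism.
Fix $P\in\mathcal P$.
If $S[Z_k]\subseteq P$, then all of $B(\chi)\cup B(\psi)$ transfers from $z:=Z_k$ to $z:=P$.
Lemma~\ref{lemTransfer} then gives
\[
S[\chi(Z_k)]\subseteq\chi(P)\qquad\text{and}\qquad S[\psi(Z_k)]\subseteq\psi(P)\subseteq P.
\]
The second inclusion yields $S[Z_{k+1}]\subseteq P$.
Since $S[Z_0]\subseteq Z_0\subseteq P$, the first inclusion holds for all $k$ and $P$, which proves the claim.

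\smallskip\noindent\emph{The remaining pairs.}
Let $w,w'$ be alike and of finite non-zero level.
Either both are roots, and have no $R$-successors, or neither is.
By the reduction, it suffices to match each $R$-successor of either point with an alike $R$-successor of the other, so that the two kinds form a pair already known to be safe.
All roots of the same channel are alike, so we can work one channel at a time.

If $i\ne j$, then in each channel one of $w,w'$ has the set $\{0\}$ in~\eqref{eqKinds}, because the two members of a channel lie in the same frame.
So all matched pairs involve $0$, and $(i,j)$ is safe.

Finally, let $i=j$.
Given any two of the sets $\{0\}$, $\{0,1\}$ and $\{2,3\}$, possibly equal, each element of one can be matched with an element of the other so that the two differ or both are $0$.
Such pairs have been shown to be safe, so $(i,i)$ is safe as well.

\smallskip
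Now take $\chi=z$, so that $\chi^-=\bigcup_kZ_k$ and $\chi^+=Z^*$.
Suppose that $\bigcup_kZ_k$ contains a point $u$ of kind $0$, or infinitely many points alike to it.
By safety, $Z^*$ contains $u$ and almost all points alike to it.
These form an admissible set, so $u\in Z_0$.
Hence $Z_0$ contains almost all points alike to $u$.
It follows that $\bigcup_kZ_k\setminus Z_0$ is finite, and so the sequence stabilises.
\end{proof}

\begin{theorem}\label{thmInc}
Suppose that there are at least two agents, that $\Lambda_a$ has an obstruction for some $a$, and that $\Lambda_b\subseteq\sf S4$ for all $b\ne a$.
Then some formula is valid on every polymodal space validating $\Lambda$, but is not a theorem of $\mu\Lambda$.

In particular, with at least two agents, Kozen's system over $\sf wK4$ is incomplete for the Cantor derivative on polytopological spaces, and Kozen's system over $\sf wK4T_0$ is incomplete for polytopological $T_0$ spaces.
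Kozen's system over the fusion of $\sf S4.3$ and $\sf S4$ is Kripke incomplete.
\end{theorem}

\begin{proof}
The relation of $a$ on $W$ is a disjoint union of $\Lambda_a$-frames, and the relation of every other agent is a partial order.
So, by Lemma~\ref{lemDefined}, all theorems of $\mu\Lambda$ hold throughout $W$ under every admissible valuation.

Let $p_u$ hold at the points whose limit has the form $(\infty,e,u)$.
Let $o_x$ hold at the points of the form $(0,e,x)$, and let $l_e$ hold at the roots of channel $e$.
This valuation is admissible.
The formulas $g_x(\bar\zeta)\to\zeta_x$ are theorems, so they hold throughout $W$.

We claim that $(n,e',x)$ satisfies $\zeta_x$ for all $n\in\mathbb N$, $e'\in E$ and $x\in J$.
For $n=0$ this is because it satisfies $p^!_{h(x)}\wedge o^!_x$.
If the claim holds for $n$, then by positivity the root of every block of level $n$ and kind $i$ satisfies $\alpha_i$.
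By~\eqref{eqKinds}, $(n+1,e',x)$ then satisfies $g_x(\bar\zeta)$.
Reflexivity of $b$ causes no trouble, since a point that occurs in a channel is not a root, and so its copies satisfy no $l_e$.

Now let $e=(x,y)\in E$.
The values of $\zeta_x$ and $\zeta_y$ are admissible and $h(x)=h(y)$, so both contain $(\infty,e,h(x))$.
Thus $\neg(\zeta_x\wedge\zeta_y)$ is not a theorem, although it is valid by Lemma~\ref{lemValid}.
The particular cases follow from Examples~\ref{exAll}--\ref{exLin}.
\end{proof}

\begin{remark}
In each of these three cases, the single-agent systems are complete and have the finite model property, by Theorem~\ref{thmBBF}.
By contrast, $\mu\Lambda$ is Kripke complete when every $\Lambda_a$ is $\sf K4$ or $\sf S4$.
There, each modality is provably equivalent to its transitive, or reflexive and transitive, closure.
So the translations used in~\cite{DF} reduce the claim to Theorem~\ref{thmWal}.
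\end{remark}

\section{Concluding remarks}\label{secConc}

Kozen's rule bounds a least fixed point from above by a definable set.
The proof of Lemma~\ref{lemValid} does something else: it carries a relation between the components through the stages, without naming a bound for any of them.
Over arbitrary Kripke frames, or over one topology, such reasoning proves nothing new.
With two topologies it does, and the comparison rule accounts for everything that is missing.

Two questions remain open here.
We do not know whether finitely many axioms could replace the comparison rule over $\sf wK4$.
Nor do we know whether some form of amalgamation is sufficient for the completeness of Kozen's system to transfer to fusions.
Theorem~\ref{thmInc} suggests that a characterisation should be sought in these terms.

\end{document}
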